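\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Hz}{\mathcal H_0}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\sS}{\mathsf S}
\newcommand{\sU}{\mathsf U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}

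\title{The replication test: making any Gaussian test\\ of a factor model distribution-free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given known factor exposures, are the residual returns of $p$ assets independent? The mosaic permutation test answers this question in finite samples under local exchangeability. However, it cannot use the full least squares residuals, and for generic exposures it is powerless with more than $p/2$ factors. We ask how much power any test must give up to obtain the same guarantee. Take an arbitrary test, based on $n$ residual vectors, that has level $\alpha$ for Gaussian data with unknown variances. We convert it into a randomized test that uses $(1+\delta)n$ within-batch contrasts and has level $\alpha$ in finite samples under local exchangeability alone. At every Gaussian alternative with bounded spectrum, the power of the new test is at most $\delta$ below the worst power of the original test when each variance is raised by at most $\delta$. This holds for any $\delta>0$, provided that the exposures are constant, the residual variances are stably identified, and $p\log p/n^2$ is small enough. The original test may be a black box, and the alternatives need not be local. Up to these $\delta$ losses, the Gaussian and distribution-free problems therefore have the same maximin power over every such set of alternatives. The proof reproduces the Gaussian test by betting on residual covariances, and uses Stein's equation to turn a failure to reproduce it into a winning bet.
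\end{abstract}

\section{Introduction}

\subsection{Motivation and problem statement}\label{sec:problem}

A fundamental factor model describes the returns $Y_t\in\R^p$ of $p$ assets by
\begin{equation}
Y_t=LX_t+\epsilon_t,\qquad t=1,\dots,T.
\end{equation}
The exposure matrix $L\in\R^{p\times k}$ is known and has rank $k$. In this paper it does not change over time. The factor returns $X_t\in\R^k$ are unobserved and arbitrary. The model accounts for all dependence between assets if
\begin{equation}
\Hz:\quad\text{the $p$ residual series }\epsilon_{\cdot,1},\dots,\epsilon_{\cdot,p}\text{ are mutually independent.}
\end{equation}
\citet{mosaic} showed that $\Hz$ can be tested in finite samples under one assumption.

\begin{assumption}[Local exchangeability]\label{as:exch}
The dates are partitioned into known batches of size at most $b$. The law of each series $\epsilon_{\cdot,j}$ is invariant under permutations that keep every date in its batch.
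\end{assumption}

We call a test \emph{distribution-free} if it has level $\alpha$ whenever $\Hz$ and Assumption~\ref{as:exch} hold. Such a test must tolerate infinite moments, a different law for each asset, and arbitrary changes in volatility between batches.

The mosaic permutation test achieves this by fitting the factor returns separately on disjoint groups of assets. It thus gives up the ordinary least squares (OLS) residuals $HY_t$, where $H=I-L(L^\top L)^{-1}L^\top$. Its authors ask whether this loses power, and they study one family of statistics by simulation. Behind their question lies one that does not refer to any particular method. An analyst who trusts a Gaussian model can apply any statistic to the OLS residuals. How much of that analyst's power is out of reach for \emph{all} distribution-free tests?

To put the two analysts on the same footing, we remove the batch means. For a batch with dates $t_1<\dots<t_r$, form the Helmert contrasts
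\begin{equation}\label{eq:contrast}
\sqrt{\tfrac{i}{i-1}}\Big(Y_{t_i}-\tfrac1i\textstyle\sum_{l\le i}Y_{t_l}\Big),\qquad i=r,r-1,\dots,2.
\end{equation}
List them in this order, batch after batch, as $Z_1,\dots,Z_N$. Here $N$ is $T$ minus the number of batches. If the $\epsilon_t$ are i.i.d.\ $\cN(0,\Sigma)$, then so are the $Z_t$, apart from terms in the column space of $L$.

We call a function of $z\in\R^{n\times p}$ a \emph{residual function} if it depends only on $Hz_1,\dots,Hz_n$, where $z_t$ is the $t$th row. A test is a measurable residual function $\phi$ with values in $[0,1]$, interpreted as a rejection probability. Let $\beta_\phi(\Sigma)$ be its mean when the rows are i.i.d.\ $\cN(0,\Sigma)$. We call $\phi$ a \emph{Gaussian test} if $\beta_\phi(D)\le\alpha$ for every positive diagonal matrix $D$.

\subsection{Contribution}

We show that every Gaussian test has a distribution-free counterpart with nearly the same power. We need one condition on the exposures. Below, $\circ$ is the entrywise product and $\Lambda\ge1$ is a constant.

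\begin{assumption}[Stably identified variances]\label{as:H}
The smallest eigenvalue of $H\circ H$ is at least $1/\Lambda$.
\end{assumption}

For uncorrelated residuals, $H\circ H$ maps the variances of $\epsilon_t$ to those of $H\epsilon_t$, so the assumption says that this map can be inverted stably. It allows $k/p$ to be close to one (Remark~\ref{rem:H}).

\begin{theorem}\label{thm:main}
For all $\alpha,\delta\in(0,1)$, $\Lambda\ge1$ and $b\ge2$, there is $\tau>0$ with the following property. Suppose that Assumption~\ref{as:H} holds, $p\ge2$, and
\[
p\log(2p)\le\tau n^2,\qquad N\ge(1+\delta)n .
\]
Let $\phi$ be any test on $n$ rows with $\beta_\phi(D)\le\alpha$ for all diagonal $D$ with entries in $[\delta/10,3\Lambda^2]$. Then there is a test $\phi^\star$ based on $Z_1,\dots,Z_N$ such that:
\begin{enumerate}
\item[(a)] $\E\phi^\star\le\alpha$ whenever $\Hz$ and Assumption~\ref{as:exch} hold;
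\item[(b)] simultaneously for all covariance matrices $\Sigma\preceq\Lambda I$,
\begin{equation}\label{eq:main}
\beta_{\phi^\star}(\Sigma)\ \ge\ \inf_{D\ \mathrm{diagonal},\ 0\preceq D\preceq\delta I}\ \beta_\phi(\Sigma+D)\ -\ \delta .
\end{equation}
\end{enumerate}
\end{theorem}

We call $\phi^\star$ the \emph{replication test}. Three features of the theorem deserve comment.

\textbf{1. The test and the alternative are unrestricted in form.} The test $\phi$ may threshold an eigenvalue, scan over sparse subsets, compute a Bayes factor, or run a trained classifier. It need not be smooth or have a limiting distribution. The alternative may be sparse or dense, and it may be close to the null or far from it. A bounded residual spectrum is the defining condition of an approximate factor model \citep{cr}.

\textbf{2. No constant factor is lost.} The losses in sample size and in power are both $\delta$. If the variances are bounded below, replacing $\Sigma$ by $\Sigma+D$ multiplies each correlation by $1-O(\delta)$. Detection thresholds that are stable under this perturbation therefore carry over with their exact constants (Section~\ref{sec:app}). For i.i.d.\ data, taking $b$ large makes $N/T$ as close to one as desired.

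\textbf{3. The variances are unknown and the dimension is large.} A single test $\phi^\star$ satisfies \eqref{eq:main} for all $\Sigma\preceq\Lambda I$. The number of unknown variances may be almost the square of the sample size.

\medskip
The power guarantee concerns Gaussian alternatives only. The constant $\tau$ given by our proof is very small, so the theorem describes what is possible in large samples and is not a recommendation for small ones.

\subsection{Related literature}

The closest work is the mosaic permutation test \citep{mosaic} and its extension to panel data \citep{panel}. We adopt the null hypothesis and the exchangeability assumption of the former. Related permutation tests for regression coefficients include those of \citet{lei} and \citet{wen}. Under Gaussian errors, \citet{bodnar} give exact tests for models with observed factors, and \citet{omh} find the power envelope against one weak spike. Comparisons between permutation tests and parametric tests go back to \citet{hoeffding}. They proceed statistic by statistic, through limiting distributions.

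Our construction uses testing by betting \citep{shafer}. \citet{koning} make a fixed-sample test sequential by following its conditional rejection probability under the same null. \citet{mtr} follow the conditional rejection probability of the Gaussian $z$-test to obtain efficient and finite-sample valid inference on a bounded mean. We share their idea of designing bets in a Gaussian model and placing them on non-Gaussian data. The difference is that our target is an arbitrary test in growing dimension, with $p$ nuisance parameters, and we must retain its power at alternatives that are not contiguous to the null.

\citet{nr} and \citet{nw} show, for planted clique and for certain additive Gaussian models, that a test which outperforms low-degree polynomials can be amplified into a much stronger test. Their argument uses the fact that noise damps high degrees. Our proof has a similar dichotomy, but in its second branch we need an \emph{estimate} of the alternative, which we obtain from Stein's equation. We also use unbiased variance estimates \citep{rao}, hypercontractivity \citep{moo}, a Gaussian gradient bound \citep{bl}, Hessian bounds for Stein's equation \citep{cm}, and the information bound on selection bias of \citet{rz}.

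\subsection{Notation}

We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product on vectors, matrices and tensors. The diagonal of a matrix is $\diag(M)$, and $\Diag(c)$ is the matrix with diagonal $c$. Scalars are added to vectors coordinatewise. For $c\in(0,\infty)^p$, $P_c$ and $\E_c$ refer to an $n\times p$ matrix with i.i.d.\ $\cN(0,\Diag(c))$ rows. The symbols $\Xi,\Xi'$ denote fresh $n\times p$ standard Gaussian matrices, $\Phi$ is the standard normal distribution function, and $\nabla_t$ differentiates with respect to row $t$. Constants $K$ may change from line to line, but never depend on $n,p,k,L,\phi$ or $\Sigma$. Throughout,
\begin{equation}
\eta=\delta/10,\qquad w=\alpha\delta/10,\qquad m=\lfloor\delta n/3\rfloor .
\end{equation}

\section{Why default constructions fall short}

\textbf{Using the Gaussian test directly.} Suppose that $\phi$ rejects when the sample correlation matrix has a large eigenvalue. Assumption~\ref{as:exch} allows one batch to be far more volatile than all the others. The sample correlation matrix is then close to a matrix of rank less than $b$, so its top eigenvalue is at least about $p/b$, although $\Hz$ holds.

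\textbf{Applying it to mosaic residuals.} Suppose that $p<2k$ and that every $k$ rows of $L$ are linearly independent. A tile with at most $k$ assets has zero residuals, so each date meets at most one nonzero tile. For data that are i.i.d.\ over time, the permutations then preserve the law of the mosaic residuals even when $\Hz$ is false. No statistic has power above $\alpha$. \citet{mosaic} point out this restriction.

\textbf{Following its conditional rejection probability.} The process $\E_c[\phi\mid z_1,\dots,z_t]$ starts at or below $\alpha$ and ends at $\phi$. It is a martingale under $P_c$, but it need not be one under any other null distribution. We will replace its increments by bets that are fair or unfavorable under every null distribution.

\section{Methodology}

\subsection{Main idea}

Let $M$ be a symmetric matrix with $ML=0$ and zero diagonal. The form $Z_t^\top MZ_t$ does not involve the factor returns, and under $\Hz$ it is conditionally centered whatever the variances are. A gambler who starts with capital $\alpha$ and bets only on such forms, without going into debt, has expected final capital at most $\alpha$. That capital can serve as a rejection probability. We want it to be at least about $\phi$, and we get there in three steps.

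First, we add a little independent noise to each asset, with a \emph{random} variance. The noise makes the test nearly a polynomial of bounded degree. The randomness of its variance makes the test insensitive to the unknown variances.

Second, we may assume that the test depends only on the sample covariance, since this statistic is sufficient. We show that it is then nearly affine in each $Z_tZ_t^\top$ separately, with coefficients whose diagonals nearly vanish. The gambler can reproduce such a polynomial. Under Gaussian null distributions, the attempt fails only on a rare event.

Third, that event need not be rare under the alternative, so the gambler insures against it. Smoothing a rare event gives a function with a small Lipschitz constant that is usually $0$ under the null and usually $1$ when the event occurs. Stein's equation converts this function into a matrix that is correlated with the violation of $\Hz$ when the event occurs. A small bet on that matrix, placed on a few held-out contrasts, then wins enough to reject.

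The rest of this section makes these steps precise. All proofs are in Appendix~\ref{app}.

\subsection{Betting on residual covariances}

Let $\cM$ be the cone of symmetric $p\times p$ matrices with $ML=0$ and $\diag(M)\le0$. Let $\cM_0\subset\cM$ be the subspace where $\diag(M)=0$. Quadratic forms are unbounded, so we pass them through a bounded payoff function.

\begin{lemma}\label{lem:psi}
There is a nondecreasing function $\psi:\R\to[-1,1]$, depending only on $b$, such that
\begin{equation}\label{eq:psi}
|\psi(x)-x|\le K\min(|x|,x^4)\quad\text{for all }x,
\end{equation}
with $K=K(b)$, and $\E\psi(y^\top My)\le0$ for every $M\in\cM$ and every random vector $y$ with independent centered coordinates satisfying $\E y_j^4\le\max(b,3)(\E y_j^2)^2<\infty$.
\end{lemma}

An \emph{account} starts with a fixed capital $W_0\ge0$. Before step $t$, it chooses a stake $w_t\in[0,W_{t-1}]$, a matrix $M_t\in\cM$ and a vector $a_t\in[0,\infty)^p$. It then draws fresh noise $\nu_t\sim\cN(0,\Diag(a_t))$ and updates
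\begin{equation}
W_t=W_{t-1}+w_t\,\psi\big((Z_t+\nu_t)^\top M_t(Z_t+\nu_t)\big).
\end{equation}
The choices may depend on $HZ_1,\dots,HZ_{t-1}$, on $\nu_1,\dots,\nu_{t-1}$, and on external randomness.

\begin{theorem}\label{thm:valid}
Under $\Hz$ and Assumption~\ref{as:exch}, every account satisfies $W_N\ge0$ and $\E W_N\le W_0$.
\end{theorem}

Under a Gaussian alternative, a matrix whose mean payoff is well above $m^{-1/2}$ gives a large profit in $m$ steps.

\begin{lemma}\label{lem:win}
Let $M\in\cM$, $\|M\|\le1$ and $0<\mu\le1$. There is an account on $m$ contrasts, called the \emph{$\mu$-bet on $M$}, with the following property. If the contrasts are i.i.d.\ $\cN(0,\Sigma)$ with $\Sigma\preceq\Lambda I$ and $\ip M\Sigma\ge\mu$, then it multiplies its capital by at least $\exp(m\mu^2/K)$ with probability at least $1-K/(m\mu^2)$. Here $K=K(b,\Lambda)$.
\end{lemma}

\subsection{Handling the unknown variances}\label{sec:var}

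For $x\in\R^p$ and symmetric matrices $\Sigma,G$, define
\begin{equation}
A(x)=H\Diag\big((H\circ H)^{-1}x\big)H,\quad d(\Sigma)=(H\circ H)^{-1}\diag(H\Sigma H),\quad \Pi G=G-A(\diag G).
\end{equation}
Direct calculation and Assumption~\ref{as:H} give
\begin{equation}\label{eq:A}
\diag A(x)=x,\qquad \|A(x)\|^2=x^\top(H\circ H)^{-1}x\le\Lambda\|x\|^2,\qquad \ip{A(x)}\Sigma=\ip x{d(\Sigma)} .
\end{equation}
In particular, $d(\Diag(c))=c$, so $d$ recovers the variances of a null covariance matrix. The map $\Pi$ has norm at most $2\sqrt\Lambda$ and sends $\{G:GL=0\}$ into $\cM_0$. It satisfies
\begin{equation}\label{eq:Pi}
\ip{\Pi G}\Sigma=\ip G{\Sigma-\Diag(d(\Sigma))}.
\end{equation}
We write $A_j$ for the value of $A$ at the $j$th coordinate vector.

Let $g\in[-1,1]^p$ have i.i.d.\ coordinates with density $\cos^2(\pi x/2)$. For $0<s\le\eta/2$, define the smoothing operator
\begin{equation}
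(\sS_sv)(z)=\E\,v\big(z+\Xi\Diag(\eta+sg)^{1/2}\big).
\end{equation}
Averaging $\phi(Oz)$ over a uniformly random $n\times n$ orthogonal matrix $O$ does not change $\beta_\phi$. We therefore assume that $\phi(Oz)=\phi(z)$ for all such $O$. The function we will reproduce is
\begin{equation}
u=\sS_{\eta/2}\,\phi .
\end{equation}
It is a residual function with values in $[0,1]$, and $u(Oz)=u(z)$.

We also randomize the reference variances. Fix $0<s\le\eta/4$ and put $s_1=s/\sqrt{\log(2p)}$. Let $g_1$ be a standard Gaussian vector in $\R^p$ conditioned on $\|s_1g_1\|_\infty\le\eta/2$. By a union bound, this event has probability at least $1/2$. Let $g_2$ be an independent copy of $g$. Given a pilot estimate $\hat d_1\in[-2\eta,2\Lambda^2+\eta]^p$, set
\begin{equation}\label{eq:c}
c=\hat d_1+4\eta+s_1g_1,\qquad c'=c+\eta+sg_2 .
\end{equation}
The coordinates of $c$, $c'$ and $c'+3\eta/2$ all lie in $[\eta,3\Lambda^2]$.

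\subsection{The replication test}

The first ingredient reproduces $u$ under the Gaussian null.

\begin{proposition}[Replication]\label{prop:rep}
Let Assumption~\ref{as:H} hold and let $\phi$ be as in Theorem~\ref{thm:main}. Fix $\hat d_1$ as above and an integer $1\le J\le n/2$. There is an account with initial capital $\alpha+2w$ whose final capital, after betting on the rows of $z\in\R^{n\times p}$, is a residual function $V(z)$ satisfying
\begin{equation}\label{eq:rep}
\E_{g_1,g_2}\,P_{c'}(V<u)\ \le\ 2\rho^{2J}/w+K(s+n^{-1/2}).
\end{equation}
Here $\rho=(1+\eta/(6\Lambda^2))^{-1/2}$ and $K=K(J,\alpha,\delta,\Lambda,b)$. The function $V$ depends on $\hat d_1$, but not on the realized values of $g_1,g_2$.
\end{proposition}

The second ingredient converts a function with a small Lipschitz constant into a direction on which to bet.

\begin{proposition}[Estimation from a Lipschitz function]\label{prop:stein}
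Let $h:\R^{n\times p}\to[0,1]$ be a smooth $\kappa$-Lipschitz residual function with bounded derivatives. Let $c\in[\eta,\infty)^p$, and define
\begin{equation}\label{eq:G}
G(z)=\frac12\int_0^1\sum_{t=1}^n\E\,(\nabla_t^2h)\big(\sqrt\lambda\,z+\sqrt{1-\lambda}\;\Xi\Diag(c)^{1/2}\big)\,d\lambda .
\end{equation}
Then $G(z)L=0$ and $\|G(z)\|\le\kappa\sqrt{n/\eta}$ for all $z$. If $Z'$ has i.i.d.\ $\cN(0,\Sigma')$ rows with $\Sigma'\preceq2\Lambda I$, then
\begin{equation}\label{eq:stein}
\ip{G(Z')}{\Sigma'-\Diag(c)}=h(Z')-\E_ch+R,\qquad \E R^2\le6\Lambda^2\kappa^2/\eta .
\end{equation}
\end{proposition}

The bound on $R$ does not involve the dimension or $\|\Sigma'-\Diag(c)\|$. This is what allows us to treat alternatives far from the null.

For $\kappa>0$, fix a smooth nondecreasing function $\chi:\R\to[0,1]$ with $\chi'\le\kappa\sqrt{\eta/2}$ that equals $1$ on $[\Phi^{-1}(w),\infty)$ and $0$ on $(-\infty,\Phi^{-1}(x_0)]$. Here $x_0>0$ depends only on $\kappa,\eta,w$. The tuning constants $\kappa,J,s$ depend only on $\alpha,\delta,\Lambda,b$ and are chosen in Appendix~\ref{app:main}.

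\medskip\noindent\hrulefill

\noindent\textbf{Algorithm 1}: The replication test.

\noindent\textbf{Inputs}: A test $\phi$, the exposures $L$, and the first $n+3m$ contrasts, split into four consecutive folds of sizes $m,m,n,m$.

\begin{description}
\item[Step 1.] Apply $d(\cdot)$ to the matrices $m^{-1}\sum_tZ_tZ_t^\top$ of folds 1 and 2, obtaining $\hat d_1$ and $\hat d_2$. Unless $\hat d_1\in[-2\eta,2\Lambda^2+\eta]^p$ and $\|\hat d_1-\hat d_2\|_\infty\le2\eta$, go to Step 5, leaving the accounts of Steps 3 and 4 at their initial capital.
\item[Step 2.] Draw $g_1,g_2$ and define $c$ by \eqref{eq:c}. With $Z\in\R^{n\times p}$ denoting fold 3, put
\[
Z'=Z+\Xi\Diag(c-\hat d_2)^{1/2},\qquad Z''=Z'+\Xi'\Diag(\eta+sg_2)^{1/2}.
\]
The coordinates of $c-\hat d_2$ lie in $[3\eta/2,13\eta/2]$.
\item[Step 3.] With capital $\alpha+2w$, run the account of Proposition~\ref{prop:rep} on the rows of $Z''$.
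\item[Step 4.] Put $B=\{z:V(z)<u(z)\}$, $\omega=\sS_s\mathbf 1_B$ and $h=\chi(\Phi^{-1}(\omega))$. Define $G$ by \eqref{eq:G}. With capital $w$, run the $\mu$-bet on $\hat M$ on fold 4, where
\[
\hat M=\frac{\Pi G(Z')}{2\kappa\sqrt{\Lambda n/\eta}},\qquad \mu=\frac1{8\kappa\sqrt{\Lambda n/\eta}} .
\]
\item[Step 5.] For each $j\le p$, with capital $w/p$, run the $(\eta/\sqrt\Lambda)$-bet on $-A_j/\sqrt\Lambda$ on fold 4.
\item[Step 6.] Let $W$ be the total final capital. Reject with probability $\min\{1,\alpha W/(\alpha+4w)\}$.
\end{description}
\noindent\hrulefill\medskip

The test $\phi^\star$ of Theorem~\ref{thm:main} is this rejection probability, averaged over the auxiliary randomness. Step 5 deals with alternatives for which some fitted variance $d_j(\Sigma)$ is negative.

\begin{remark}[When Assumption~\ref{as:H} holds]\label{rem:H}
With $P=I-H$, we have $H\circ H=I-2(I\circ P)+P\circ P$, and $P\circ P\succeq0$. So the assumption holds if all leverages $P_{jj}$ are at most $(1-1/\Lambda)/2$.

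It also holds for some fixed $\Lambda$, with probability tending to one, if $L$ has i.i.d.\ standard Gaussian entries and $k/p$ tends to any limit below one. Indeed, $H$ is then distributed as the projection on the row space of a $(p-k)\times p$ standard Gaussian matrix $\Gamma$. This gives $H\circ H\succeq(\Gamma^\top\Gamma)\circ(\Gamma^\top\Gamma)/\|\Gamma\|_{\rm op}^4$. The denominator is $O_P(p^2)$. By \citet[Theorem 2.1]{elk}, the numerator divided by $(p-k)^2$ is within $o_P(1)$ of $I+\mathbf 1\mathbf 1^\top/(p-k)$ in operator norm.
\end{remark}

\section{Application to detection limits}\label{sec:app}

\subsection{Arbitrary sets of alternatives}

For a set $\cA$ of covariance matrices, let $\beta^{\rm G}_n(\cA)$ be the supremum of $\inf_{\Sigma\in\cA}\beta_\phi(\Sigma)$ over Gaussian tests on $n$ rows. Define $\beta^{\rm DF}_N(\cA)$ in the same way, using distribution-free tests on $N$ contrasts. Let $\cA^\delta$ be the set of all $\Sigma+D$ with $\Sigma\in\cA$, $D$ diagonal and $0\preceq D\preceq\delta I$.

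\begin{corollary}
Under the conditions of Theorem~\ref{thm:main} on $H,p,n,N$, every set $\cA$ of covariance matrices bounded by $\Lambda I$ satisfies
\[
\beta^{\rm G}_n(\cA^\delta)-\delta\ \le\ \beta^{\rm DF}_N(\cA)\ \le\ \beta^{\rm G}_N(\cA).
\]
\end{corollary}

The first inequality is Theorem~\ref{thm:main}. The second holds because distribution-free tests are Gaussian tests. The corollary applies even when the Gaussian detection limit for $\cA$ is unknown.

\subsection{A missing factor}

As an illustration, suppose that the model omits one factor with exposures $v$, so that $\Sigma=D+vv^\top$ with $D$ diagonal. The strength of the part not explained by $L$ is $\theta(D,v)=\min_x\|D^{-1/2}(v-Lx)\|^2$.

\begin{corollary}\label{cor:spike}
Fix $\alpha,b,\Lambda$ and $\varepsilon>0$, and a sequence $r_N\to0$. Suppose that Assumption~\ref{as:H} holds and $(p-k)/N\to\gamma\in(0,\infty)$. There are distribution-free tests whose power tends to one uniformly over all Gaussian alternatives $\Sigma=D+vv^\top\preceq\Lambda I$ with
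\[
D\succeq I/\Lambda,\qquad\|Hv\|_\infty\le r_N,\qquad\theta(D,v)\ge\sqrt\gamma+\varepsilon .
\]
\end{corollary}

The constant $\sqrt\gamma$ is the Gaussian limit. Below it, with $D=I$ known and the direction of $v$ uniform in the range of $H$, the null and alternative laws of $HZ_1,\dots,HZ_N$ are mutually contiguous \citep{omh}. By Remark~\ref{rem:H}, the corollary covers typical exposures with $k/p=0.9$, for which every mosaic test is powerless.

\section{Discussion}

Under the conditions of Theorem~\ref{thm:main}, trusting the Gaussian null gives no advantage at Gaussian alternatives that survives small changes in the sample size and the variances. The proof also shows that sequential bets on quadratic forms are a rich enough class of procedures to achieve this. Several questions remain.

\begin{itemize}
\item \underline{Practical versions}. The bets in Algorithm 1 are defined through Gaussian integrals. Approximating them cannot harm validity, as long as the matrices stay in $\cM$. We have not optimized the constants or implemented the procedure.
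\item \underline{Larger dimension}. We use $p\log p\ll n^2$ to control the effect of the error in $\hat d_2$. We do not know whether this condition is necessary.
\item \underline{Other alternatives}. It would be useful to compare power under heavy tails, unbounded spectra or changing exposures. Our proof does not cover these cases.
\item \underline{Known variances}. The benchmark test must be valid over a range of variances. We make no claim about an oracle that is calibrated at the true variances only.
\end{itemize}

\appendix
\section{Proofs}\label{app}

All our statistics are residual functions, so in power calculations we set $X_t=0$. We use standard facts about Hermite expansions and Gaussian hypercontractivity, for which see \citet{janson}.

\subsection{Proofs of Lemma \ref{lem:psi}, Theorem \ref{thm:valid} and Lemma \ref{lem:win}}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
Put $\xi=\sum_{j\ne l}M_{jl}y_jy_l$, so that $y^\top My\le\xi$ and $\E\xi=0$. Let $\sigma^2=\E\xi^2$. For a multilinear quadratic form in independent centered variables with kurtosis at most $\max(b,3)$, hypercontractivity gives
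\[
\E\xi^4\le K_0\sigma^4,\qquad K_0=12^4\max(b,3)^2
\]
\citep[Section 3]{moo}. Set $c_0=1/(16K_0)$ and $a_0=c_0^{-4}$, and define
\[
\psi_0(x)=\max\{-a_0,\min(x,1)\}-\tfrac14\min(x^4,1),\qquad\psi(x)=\frac{\psi_0(2a_0x)}{2a_0}.
\]
The function $\psi_0$ is nondecreasing, takes values in $[-a_0-\frac14,\frac34]$, and satisfies $|\psi_0(x)-x|\le2\min(|x|,x^4)$. Thus $\psi$ has the required shape. By monotonicity and rescaling of $M$, it remains to show $\E\psi_0(\xi)\le0$. We may assume $\sigma>0$.

H\"older's inequality gives $\E|\xi|\ge\sigma/\sqrt{K_0}$, so the negative part of $\xi$ has mean at least $\sigma/(2\sqrt{K_0})$. The Paley--Zygmund inequality, applied to the negative part, yields
\[
\Prob(\xi\le-c_0\sigma)\ge c_0 .
\]
If $\sigma\ge c_0^{-2}$, then $\psi_0(\xi)\le-1/c_0$ with probability at least $c_0$, so $\E\psi_0(\xi)\le-1+\frac34<0$. If $\sigma<c_0^{-2}$, then $\E\min(\xi^4,1)\ge c_0\min(c_0^4\sigma^4,1)\ge c_0^9\sigma^4$. Since $\max\{-a_0,\min(x,1)\}\le x+x^4/a_0^3$, we obtain
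\[
\E\psi_0(\xi)\le(K_0c_0^{12}-c_0^9/4)\,\sigma^4\le0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Nonnegativity follows from $\psi\ge-1$ and $w_t\le W_{t-1}$. Condition on the external randomness and on the multiset of residuals of each asset in each batch. By $\Hz$ and Assumption~\ref{as:exch}, the orderings of these multisets are independent and uniform. Reveal the residual vectors one batch at a time, from the last date of the batch to the first.

Consider the contrast \eqref{eq:contrast} with index $i$, just before $\epsilon_{t_i}$ is revealed. The residual parts of all earlier contrasts are known. Given also the earlier noise, the stake, the matrix and the noise variances are therefore known. Independently over $j$, the value $\epsilon_{t_i,j}$ is uniform on the known multiset $\{\epsilon_{t_1,j},\dots,\epsilon_{t_i,j}\}$. Hence the residual part $\zeta$ of the contrast has independent centered coordinates, each uniform on a multiset of at most $b$ numbers. This implies $\zeta_j^2\le b\,\E\zeta_j^2$, and so $\E\zeta_j^4\le b(\E\zeta_j^2)^2$, where all moments are conditional.

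Adding independent Gaussian noise leaves the kurtosis at most $\max(b,3)$. The factor returns drop out because $M_tL=0$. By Lemma~\ref{lem:psi}, $(W_t)$ is a supermartingale.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:win}]
At each step, stake half of the capital on $\lambda M$, with no added noise. The log-capital increases by $\ell(\lambda Z_t^\top MZ_t)$, where $\ell(x)=\log(1+\psi(x)/2)$. The function $\ell$ is nondecreasing. By \eqref{eq:psi}, $|\ell(x)|\le K|x|$ and $\ell(x)\ge x/2-Kx^2$.

The variable $x_t=\lambda(Z_t^\top MZ_t-\ip M\Sigma+\mu)$ is at most $\lambda Z_t^\top MZ_t$. It has mean $\lambda\mu$ and second moment at most $\lambda^2(2\Lambda^2+1)$. Take $\lambda=\mu/K'$ with $K'=K'(b,\Lambda)$ large. Then $\E\ell(x_t)\ge\lambda\mu/4$ and $\operatorname{Var}\ell(x_t)\le K\lambda^2$. By Chebyshev's inequality, $\sum_t\ell(x_t)\ge m\lambda\mu/8$ except with probability $K/(m\mu^2)$.
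\end{proof}

\subsection{Properties of the smoothing operator}

For a smooth function $F$ on $\R^{n\times p}$, let $\cD F$ have coordinates
\[
\cD_jF=\frac12\sum_{t=1}^n\frac{\partial^2F}{\partial z_{tj}^2},\qquad j=1,\dots,p.
\]
By the heat equation, $\partial_{c_j}\E_cF=\E_c\cD_jF$ when $F$ and its derivatives are bounded. Thus $\cD F$ measures sensitivity to the variances. Let $\mathcal I=\Phi'\circ\Phi^{-1}$, with $\mathcal I(0)=\mathcal I(1)=0$. This function is concave.

\begin{lemma}\label{lem:smooth}
Let $v:\R^{n\times p}\to[0,1]$ be measurable, $0<s\le\eta/2$, and $F=\sS_sv$. Then $F$ is smooth with bounded derivatives, and:
\begin{enumerate}
\item[(i)] $\|\cD F\|\le\pi/s$ everywhere;
\item[(ii)] $\|\nabla F\|\le\sqrt{2/\eta}\;\mathcal I(F)$ everywhere;
\item[(iii)] for $c\in[\eta,3\Lambda^2]^p$, the part of $F$ of Hermite degree above $2J$ has $L^2(P_c)$ norm at most $\rho^{2J}$.
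\end{enumerate}
\end{lemma}

\begin{proof}
Write $F_a(z)=\E v(z+\Xi\Diag(a)^{1/2})$, so that $F=\E F_{\eta+sg}$. All variances are at least $\eta/2$, which gives smoothness and bounded derivatives.

(i) We have $\cD_jF_a=\partial F_a/\partial a_j$. The density of $g_j$ vanishes at $\pm1$, so integration by parts gives
\[
\cD_jF=s^{-1}\,\E\big[F_{\eta+sg}\cdot\pi\tan(\pi g_j/2)\big].
\]
The variables $\tan(\pi g_j/2)$ are orthonormal. Bessel's inequality proves the claim.

(ii) The derivative of $F_a$ in a unit direction is $\E[v(z+\Xi\Diag(a)^{1/2})\,\zeta]$, where $\zeta$ is centered Gaussian with variance at most $2/\eta$. Among $[0,1]$-valued variables with mean $F_a(z)$, the covariance with $\zeta$ is largest for the indicator of an upper tail of $\zeta$. This gives the bound for $F_a$. Jensen's inequality gives it for $F$.

(iii) Let $\sigma^2=\eta/(6\Lambda^2)$. Since $\sigma^2c\le\eta/2$, we can split the noise and write $F(z)=\E\tilde v(z+\sigma\Xi\Diag(c)^{1/2})$ with $0\le\tilde v\le1$. This is the Ornstein--Uhlenbeck operator of $P_c$ with correlation $\rho=(1+\sigma^2)^{-1/2}$, applied to $\tilde v(\cdot/\rho)$. That operator multiplies the part of degree $r$ by $\rho^r$.
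\end{proof}

\subsection{Proof of Proposition \ref{prop:rep}}

Constants here depend only on $J,\alpha,\delta,\Lambda,b$. In Steps 1--3, $c$ denotes an arbitrary fixed vector in $[\eta,3\Lambda^2]^p$. Those steps approximate $u$ by a polynomial that is built from bets in $\cM_0$. Step 4 removes the dependence of its coefficients on the variances, and Step 5 constructs the account.

\step{Step 1: two norm bounds.} Let $F$ be smooth with bounded derivatives, take values in a Euclidean space, and be invariant under row permutations. For $q\ge0$ and integers $i_1,\dots,i_q\ge1$ with sum at most $2J$, we claim that
\begin{equation}\label{eq:parseval}
\big\|\E_c[\nabla_1^{i_1}\cdots\nabla_q^{i_q}F]\big\|\le Kn^{-q/2}\sup_z\|F(z)\| .
\end{equation}
Consider the Hermite component of $F$ that has degree $i_t$ in row $t\le q$ and degree zero in the other rows. Its squared norm is at least $\eta^{2J}/(2J)!$ times the square of the left side. By symmetry, at least $\binom nq$ mutually orthogonal components have the same norm. Parseval's identity proves \eqref{eq:parseval}.

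Let $Q_t=z_tz_t^\top-\Diag(c)$. For a tensor $\Theta$ in the $q$-fold tensor power of the space of symmetric matrices, define
\[
\sU_q(\Theta)=\sum_{t_1<\dots<t_q}\ip\Theta{Q_{t_1}\otimes\dots\otimes Q_{t_q}},\qquad\sU_0(\Theta)=\Theta .
\]
We refer to the $q$ matrix factors of $\Theta$ as its slots. Under $P_c$ the summands are orthogonal, and $\E_c\ip M{Q_t}^2\le K\|M\|^2$ for every symmetric $M$. Hence
\begin{equation}\label{eq:U}
\|\sU_q(\Theta)\|_{L^2(P_c)}\le Kn^{q/2}\|\Theta\|,\qquad q\le J.
\end{equation}

\step{Step 2: rotation invariance makes $u$ nearly multilinear.} Define $\Theta_q(c)=2^{-q}\E_c[\nabla_1^2\cdots\nabla_q^2u]$. This tensor is symmetric in its slots, and each slot lies in $\{M:ML=0\}$. We claim that
\begin{equation}\label{eq:multi}
\Big\|u-\sum_{q=0}^J\sU_q(\Theta_q(c))\Big\|_{L^2(P_c)}\le\rho^{2J}+Kn^{-1/2}.
\end{equation}
The sum is the projection of $u$ on the Hermite polynomials that have total degree at most $2J$ and degree $0$ or $2$ in each row. Since $u$ is invariant under a sign change of any row, odd row degrees do not occur. Lemma~\ref{lem:smooth}(iii) bounds the part of total degree above $2J$. It remains to bound the terms of total degree $r\le2J$ in which some row has degree at least three.

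After standardizing the columns, the degree-$r$ part of $u$ corresponds isometrically to a symmetric tensor $F_r\in(\R^n\otimes\R^p)^{\otimes r}$ with $\|F_r\|\le1$. It is fixed when the same orthogonal matrix acts on all $r$ row indices. The terms in question correspond to the entries of $F_r$ in which some three row indices agree. For a unit vector $x\in\R^n$, let $P_x$ denote the projection $(xx^\top)^{\otimes3}$ acting on the first three row indices. By invariance, $\ip{F_r}{P_xF_r}$ does not depend on $x$. Summing over the triples of indices and over their common value, the squared norm of these entries is at most
\[
\binom r3\,n\,\ip{F_r}{(\E P_x)F_r},\qquad x\text{ uniform on the unit sphere}.
\]
By the formula for sixth moments on the sphere, $n(n+2)(n+4)\,\E P_x$ is a sum of $15$ operators, one for each pairing of six indices. Six of them permute the three indices and have norm $1$. The other nine contract two indices and insert an identity matrix, so they have norm $n$. Thus $\|\E P_x\|_{\rm op}\le15/n^2$, and the last display is at most $15\binom r3/n$. This proves \eqref{eq:multi}.

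\step{Step 3: the coefficients have small diagonals.} Fix $1\le q\le J$. By the definition of $\cD$,
\[
2^{-(q-1)}\E_c[\nabla_1^2\cdots\nabla_{q-1}^2\cD u]=\sum_{t=1}^n2^{-q}\,\E_c[\nabla_1^2\cdots\nabla_{q-1}^2\diag(\nabla_t^2u)].
\]
Lemma~\ref{lem:smooth}(i) gives $\|\cD u\|\le2\pi/\eta$. By \eqref{eq:parseval} with $F=\cD u$, the left side has norm at most $Kn^{-(q-1)/2}$. By \eqref{eq:parseval} with $F=u$, so does each of the $q-1$ terms with $t<q$. Each of the other $n-q+1$ terms equals $\Theta_q(c)$ with $\diag$ applied to its last slot. That tensor therefore has norm at most $Kn^{-(q+1)/2}$, and by symmetry the same holds for every slot.

Recall that $G-\Pi G=A(\diag G)$, where $A$ and $\Pi$ are bounded. Applying $\Pi$ one slot at a time gives
\begin{equation}\label{eq:proj}
\|\Theta_q(c)-\Pi^{\otimes q}\Theta_q(c)\|\le Kn^{-(q+1)/2}.
\end{equation}
By \eqref{eq:U}, the bound \eqref{eq:multi} remains true with $\Pi^{\otimes q}\Theta_q(c)$ in place of $\Theta_q(c)$.

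\step{Step 4: one polynomial works for most variances.} We have $\nabla_c\Theta_q(c)=2^{-q}\E_c[\nabla_1^2\cdots\nabla_q^2\cD u]$. By \eqref{eq:parseval}, its norm is at most $Kn^{-q/2}$. Now let $c'$ be the random vector in \eqref{eq:c}, and put $\bar\Theta_q=\E\,\Theta_q(c')$.

The pair $(g_1,g_2)$ has a density on a convex set whose negative logarithm has Hessian at least $I$. For such a law, $\operatorname{Var}F\le\E\|\nabla F\|^2$ for all smooth $F$ \citep{brl}. Applying this to each entry of $\Theta_q(c')$ and using $s_1\le s$, we get
\begin{equation}\label{eq:poinc}
\E\|\Theta_q(c')-\bar\Theta_q\|^2\le Ks^2n^{-q}.
\end{equation}
Define $f=\sum_{q=0}^J\sU_q(\Pi^{\otimes q}\bar\Theta_q)$. Every slot of every coefficient lies in $\cM_0$. Thus $f$ is a residual function, and it does not depend on the diagonal matrix used to center the $Q_t$. Combining \eqref{eq:U}--\eqref{eq:poinc},
\begin{equation}\label{eq:L2}
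\big(\E_{g_1,g_2}\E_{c'}(u-f)^2\big)^{1/2}\le\rho^{2J}+K(s+n^{-1/2}).
\end{equation}

\step{Step 5: the account.} Let $f_t$ be the sum of the terms of $f$ that involve only rows $1,\dots,t$. The constant $f_0=\bar\Theta_0$ is an average of values $\beta_\phi(D)$ with entries of $D$ in $[\eta,3\Lambda^2]$. Hence $f_0\le\alpha$. The increments have the form
\[
\xi_t=f_t-f_{t-1}=z_t^\top M_tz_t,
\]
where $M_t\in\cM_0$ is a function of $Hz_1,\dots,Hz_{t-1}$. Start with $V_0=\alpha+2w$. At step $t$, stake $w$ on $M_t/w$ if $V_{t-1}\ge w$, and stake nothing otherwise. Let $V=V_n$.

Suppose that
\begin{equation}\label{eq:good}
\min_tf_t\ge-w/2,\qquad f\ge u-w/2,\qquad\sum_t|w\psi(\xi_t/w)-\xi_t|\le w/2 .
\end{equation}
By induction, $V_t\ge f_t+3w/2\ge w$ for all $t$. So the account never stops betting, and $V\ge u$.

It remains to bound the probability that \eqref{eq:good} fails. Given $c'$, we have $f_t=\E_{c'}[f\mid z_1,\dots,z_t]$. Since $u\ge0$, the first two conditions hold if $\max_t\E_{c'}[\,|f-u|\mid z_1,\dots,z_t]\le w/2$. By Doob's inequality, this fails with probability at most $2/w$ times the bound in \eqref{eq:L2}. Next, $\xi_t$ contains at most $n^{q-1}$ orthogonal terms of order $q$, and $\|\bar\Theta_q\|^2\le Kn^{-q}$ by \eqref{eq:parseval}. So $\E_{c'}\xi_t^2\le K/n$. As $\xi_t$ has degree at most $2J$, Gaussian hypercontractivity gives $\E_{c'}\xi_t^4\le K/n^2$. By \eqref{eq:psi} and Markov's inequality, the third condition fails with probability at most $K/n$. This proves \eqref{eq:rep}. \qed

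\subsection{Proof of Proposition \ref{prop:stein}}

Let $C=\Diag(c)$ and $z^{(\lambda)}=\sqrt\lambda\,z+\sqrt{1-\lambda}\,\Xi C^{1/2}$. Define
\[
F(z)=\int_0^1\big(\E h(z^{(\lambda)})-\E_ch\big)\frac{d\lambda}{2\lambda}.
\]
Then $G=\sum_t\nabla_t^2F$. Integrating the Ornstein--Uhlenbeck semigroup gives Stein's equation
\begin{equation}\label{eq:steineq}
\ip z{\nabla F(z)}-\ip{G(z)}C=h(z)-\E_ch .
\end{equation}
Since $h$ is a residual function, $(\nabla_t^2h)L=0$, and so $GL=0$. Also $\|\nabla F\|\le\kappa\int_0^1d\lambda/(2\sqrt\lambda)=\kappa$.

Let $\partial h$ be any first partial derivative of $h$. Gaussian integration by parts gives
\[
\E\,(\partial_{tj}\partial h)(z^{(\lambda)})=\frac{\E[\Xi_{tj}\,(\partial h)(z^{(\lambda)})]}{\sqrt{(1-\lambda)c_j}} .
\]
Square this, sum over $(t,j)$ using Bessel's inequality, and then sum over the choice of $\partial h$. The result is $\|\E(\nabla^2h)(z^{(\lambda)})\|\le\kappa/\sqrt{(1-\lambda)\eta}$. Integrating over $\lambda$ gives $\|\nabla^2F\|\le\kappa/\sqrt\eta$. The matrix $G$ is the sum of the $n$ diagonal blocks of $\nabla^2F$, so $\|G\|\le\kappa\sqrt{n/\eta}$.

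Set $R=\ip{G(Z')}{\Sigma'}-\ip{Z'}{\nabla F(Z')}$. Adding this to \eqref{eq:steineq} gives the identity in \eqref{eq:stein}. Write $Z'=\Xi(\Sigma')^{1/2}$ and $\tilde F(x)=F(x(\Sigma')^{1/2})$. Then $R=\Delta\tilde F(\Xi)-\ip\Xi{\nabla\tilde F(\Xi)}$, where $\Delta$ is the Laplacian. Integrating by parts twice,
\[
\E R^2=\E\|\nabla\tilde F\|^2+\E\|\nabla^2\tilde F\|^2\le2\Lambda\kappa^2+4\Lambda^2\kappa^2/\eta\le6\Lambda^2\kappa^2/\eta.
\]
This completes the proof. \qed

\subsection{The error in the variance estimates}

The error of $\hat d_2$ can have Euclidean norm of order $\sqrt{p/m}$, which may be large. Part (ii) below shows that it is nevertheless small in every direction that can be computed from a noisy copy of it.

\begin{lemma}\label{lem:pilot}
Let $Z_1,\dots,Z_m$ be i.i.d.\ $\cN(0,\Sigma)$ with $\Sigma\preceq\Lambda I$, and let $e=d(m^{-1}\sum_tZ_tZ_t^\top)-d(\Sigma)$.
\begin{enumerate}
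\item[(i)] For $0<x\le1$, $\Prob(\|e\|_\infty>x)\le2p\exp(-mx^2/(8\Lambda^3))$.
\item[(ii)] Let $g_0\sim\cN(0,I_p)$ be independent of $e$, and let $\lambda\in[0,1]$. Let $U$ be a random vector with $\|U\|\le1$ that is conditionally independent of $e$ given $s_1g_0-\lambda e$. Put $\varepsilon_m=m^{-1/2}+\sqrt p/(ms_1)$. If $\varepsilon_m\le1/(4\Lambda^{3/2})$, then $\E|\ip Ue|\le4\Lambda^3\varepsilon_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in\R^p$, \eqref{eq:A} shows that $\ip ye$ is a centered average of the forms $Z_t^\top A(y)Z_t$, and that $\|\Sigma^{1/2}A(y)\Sigma^{1/2}\|^2\le\Lambda^3\|y\|^2$. Diagonalize this matrix and use $-x-\frac12\log(1-2x)\le2x^2$ for $|x|\le\frac14$. We obtain
\begin{equation}\label{eq:mgf}
\log\E\exp\ip ye\le2\Lambda^3\|y\|^2/m\qquad\text{for }\|y\|\le m/(4\Lambda^{3/2}).
\end{equation}
The same diagonalization gives $\E\|e\|^2\le2\Lambda^3p/m$. Part (i) follows from \eqref{eq:mgf} by Chernoff's bound.

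For (ii), data processing and the bound for a Gaussian channel show that the mutual information satisfies
\[
I(e;U)\le\frac{\E\|e\|^2}{2s_1^2}\le\frac{\Lambda^3p}{ms_1^2}\le\Lambda^3m\varepsilon_m^2 .
\]
Let $U'$ be a copy of $U$ independent of $e$. The Donsker--Varadhan inequality and \eqref{eq:mgf} give
\[
m\varepsilon_m\,\E|\ip Ue|\le I(e;U)+\log\E\exp\big(m\varepsilon_m|\ip{U'}e|\big)\le3\Lambda^3m\varepsilon_m^2+\log2 .
\]
Since $m\varepsilon_m^2\ge1$, the right side is at most $4\Lambda^3m\varepsilon_m^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\step{Step 1: validity.} Each process in Algorithm 1 is an account. In Step 3 of the algorithm, the noise added to each row has variances $c-\hat d_2+\eta+sg_2$, which are fixed before fold 3 begins. In Step 4, the matrix $\hat M\in\cM_0$ is determined before fold 4 by earlier residuals and auxiliary randomness, and $\|\hat M\|\le1$. In Step 5, $-A_j/\sqrt\Lambda$ lies in $\cM$ and has norm at most one. The total initial capital is $\alpha+4w$. Theorem~\ref{thm:valid} gives $\E W\le\alpha+4w$, which proves (a).

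\step{Step 2: choice of constants.} By taking $\tau$ small, we can make $n$ as large as we need, with $p\le n^2$ and $m\ge\delta n/4$. Then the bet in Step 4 of the algorithm has $m\mu^2\ge\delta\eta/(256\Lambda\kappa^2)$. We choose the constants in the following order.
\begin{enumerate}
\item Choose $\kappa$ so small that $96\Lambda^2\kappa^2/\eta\le w$, and so that Lemma~\ref{lem:win}, with this lower bound on $m\mu^2$, gives a factor of at least $1/w$ with probability at least $1-w$. This fixes $\chi$ and $x_0$.
\item Choose $J$ and then $s$ so that the bound in \eqref{eq:rep} is at most $wx_0/4$ for all large $n$.
\item Choose $\tau$ last, small enough for the requirements above, for $\mu\le1$, and for those stated below.
\end{enumerate}

Fix $\Sigma\preceq\Lambda I$, write $d=d(\Sigma)$, and let $\underline\beta$ be the infimum in \eqref{eq:main}. We will prove that
\begin{equation}\label{eq:goal}
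\E\min(1,W)\ge\underline\beta-6w .
\end{equation}
Since $\alpha/(\alpha+4w)\ge1-4w/\alpha$, this gives $\beta_{\phi^\star}(\Sigma)\ge\underline\beta-10w/\alpha=\underline\beta-\delta$, which is (b).

\step{Step 3: negative fitted variances.} Suppose that $d_j<-\eta$ for some $j$. Then $\ip{-A_j/\sqrt\Lambda}\Sigma\ge\eta/\sqrt\Lambda$. By Lemma~\ref{lem:win}, the $j$th account in Step 5 of the algorithm ends with at least $(w/p)e^{m/K}$, except with probability $K/m$. For small $\tau$, this gives $\Prob(W\ge1)\ge1-w$, and \eqref{eq:goal} holds.

From now on, assume $d\ge-\eta$. We have $H_{jj}^2\ge1/\Lambda$ and $\sum_lH_{jl}^2\le1$. Therefore
\[
\Lambda\ge(H\Sigma H)_{jj}=\sum_lH_{jl}^2d_l\ge H_{jj}^2d_j-\eta,
\]
and so $d_j\le2\Lambda^2$ for all $j$. Let $\cE$ be the event that $\|\hat d_i-d\|_\infty\le\eta$ for $i=1,2$. By Lemma~\ref{lem:pilot}(i), $\Prob(\cE)\ge1-w$ for small $\tau$. On $\cE$, the algorithm carries out all of its steps.

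\step{Step 4: properties of $h$.} The set $B$ and the functions $\omega$ and $h$ depend on the data and the auxiliary randomness only through $\hat d_1$. Since $V$ and $u$ are residual functions, so is $h$. Write $h=\Psi(\omega)$, where $\Psi=\chi\circ\Phi^{-1}$ is constant near $0$ and near $1$, and hence smooth on $[0,1]$. Lemma~\ref{lem:smooth}(ii) and the bound on $\chi'$ show that $h$ is $\kappa$-Lipschitz. By the chain rule and Lemma~\ref{lem:smooth},
\begin{equation}\label{eq:Dh}
\|\cD h\|\le\sup|\Psi'|\,\|\cD\omega\|+\tfrac12\sup|\Psi''|\,\|\nabla\omega\|^2\le K_1,
\end{equation}
where $K_1$ depends only on $\chi,\eta,s$. Moreover, $h\le\omega/x_0$, and $h=1$ wherever $\omega\ge w$.

\step{Step 5: the mean payoff of the bet on $\hat M$.} Put $e=\hat d_2-d$. On $\cE$, given $\hat d_1,\hat d_2,g_1$, the rows of $Z'$ are i.i.d.\ Gaussian with covariance
\[
\Sigma'=\Sigma+\Diag(c-d-e)\preceq2\Lambda I .
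\]
Combining \eqref{eq:Pi} with Proposition~\ref{prop:stein} yields
\begin{equation}\label{eq:key}
\ip{\Pi G(Z')}\Sigma=h(Z')-\E_ch+R+\ip{\diag G(Z')}e .
\end{equation}
We claim that each of the following events, intersected with $\cE$, has probability at most $w$:
\begin{align*}
E_1&=\{Z''\in B,\ h(Z')<1\}, & E_2&=\{\E_ch>1/4\},\\
E_3&=\{|R|>1/4\}, & E_4&=\{|\ip{\diag G(Z')}e|>1/4\}.
\end{align*}

Given $\hat d_1,\hat d_2,g_1,Z'$, the probability that $Z''\in B$ is $\omega(Z')$. This is below $w$ when $h(Z')<1$, which handles $E_1$. Given $\hat d_1$, Proposition~\ref{prop:rep} and our choice of constants give
\[
\E_{g_1}\E_ch\le\E_{g_1}\E_c\,\omega/x_0=\E_{g_1,g_2}P_{c'}(B)/x_0\le w/4 .
\]
Markov's inequality handles $E_2$. For $E_3$, use \eqref{eq:stein} and $96\Lambda^2\kappa^2/\eta\le w$.

For $E_4$, condition on $\hat d_1$ with $\|\hat d_1-d\|_\infty\le\eta$. This fixes $h$. By \eqref{eq:G},
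\[
\diag G(Z')=\int_0^1\E_\Xi\,(\cD h)(Z^{(\lambda)})\,d\lambda,\qquad Z^{(\lambda)}=\sqrt\lambda\,Z'+\sqrt{1-\lambda}\;\Xi\Diag(c)^{1/2}.
\]
On $\cE$, given $e$ and $g_1$, the rows of $Z^{(\lambda)}$ are i.i.d.\ Gaussian with covariance
\begin{equation}\label{eq:path}
\lambda\big(\Sigma-\Diag(d)\big)+\Diag(\hat d_1+4\eta+y),\qquad y=s_1g_1-\lambda e .
\end{equation}
This depends on $(e,g_1)$ only through $y$. For an arbitrary $y\in\R^p$, generate a vector $U$ as follows. If the matrix in \eqref{eq:path} is positive semidefinite, evaluate $\cD h/K_1$ at $n$ i.i.d.\ centered Gaussian rows with that covariance. Otherwise set $U=0$. By \eqref{eq:Dh}, $\|U\|\le1$.

The density of $g_1$ is at most twice the standard Gaussian density. Hence
\[
\E\big[\mathbf 1_\cE\,|\ip{(\cD h)(Z^{(\lambda)})}e|\ \big|\ \hat d_1\big]\le2K_1\,\E|\ip Ue|,
\]
where on the right $U$ is generated from $y=s_1g_0-\lambda e$, with $g_0$ standard Gaussian. By Lemma~\ref{lem:pilot}(ii), the right side is at most $8K_1\Lambda^3\varepsilon_m$, uniformly in $\lambda$, once $\varepsilon_m$ is small. Here
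\[
\varepsilon_m=m^{-1/2}+\frac{\sqrt{p\log(2p)}}{ms}\le m^{-1/2}+\frac{4\sqrt\tau}{\delta s},
\]
which tends to zero with $\tau$. Integrating over $\lambda$ and applying Markov's inequality handles $E_4$.

\step{Step 6: conclusion.} Let $E_5$ be the event that $\ip{\hat M}\Sigma\ge\mu$ but the account betting on $\hat M$ ends below one. Fold 4 is independent of $\hat M$ and $\cE$. By Lemma~\ref{lem:win} and the choice of $\kappa$, $\Prob(\cE\cap E_5)\le w$.

Suppose that $\cE$ occurs and none of $E_1,\dots,E_5$ does. If $Z''\notin B$, then $W\ge V(Z'')\ge u(Z'')$. If $Z''\in B$, then $h(Z')=1$, so \eqref{eq:key} is at least $1/4$. This means that $\ip{\hat M}\Sigma\ge\mu$, and hence $W\ge1$. In both cases $\min(1,W)\ge u(Z'')$. Therefore
\[
\E\min(1,W)\ge\E[\mathbf 1_\cE\,u(Z'')]-5w .
\]
On $\cE$, given $\hat d_1,\hat d_2,g_1,g_2$, the mean of $u(Z'')$ is the average over $g$ of $\beta_\phi(\Sigma+D)$, where
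\[
D=\Diag\big((c-\hat d_2)+(\eta+sg_2)+(\eta+\eta g/2)\big).
\]
The entries of $D$ lie between $0$ and $(13/2+3/2+3/2)\eta\le\delta$. So this conditional mean is at least $\underline\beta$. Since $\Prob(\cE)\ge1-w$, we obtain \eqref{eq:goal}. \qed

\subsection{Proof of Corollary \ref{cor:spike}}

Fix $\delta$ so small that $\theta'=(\sqrt\gamma+\varepsilon)/(1+\delta\Lambda)$ exceeds $\sqrt{\gamma'}$, where $\gamma'=(1+\delta)\gamma$. Let $n=\lfloor N/(1+\delta)\rfloor$. Since $p-k=\sum_jH_{jj}\ge p/\sqrt\Lambda$, we have $p=O(n)$. Choose $x$ with
\[
(1+\sqrt{\gamma'})^2<x<(1+\theta')(1+\gamma'/\theta').
\]
Let the columns of $U$ be an orthonormal basis of the range of $H$, and let $S=n^{-1}\sum_{t\le n}Z_tZ_t^\top$. Let $\phi$ reject unless $U^\top SU\preceq x\,U^\top\Diag(d(S))U$.

Consider $\Sigma=D+vv^\top$ with bounded spectrum, with the entries of $D$ bounded below, and with $\|Hv\|_\infty\le r_N$. We allow $v=0$. Then $\|d(vv^\top)\|\le\Lambda\|Hv\|_\infty\|v\|\to0$. Lemma~\ref{lem:pilot}(i), with a larger constant in place of $\Lambda$, shows that $d_j(S)/D_{jj}\to1$ in probability, uniformly in $j$ and $\Sigma$.

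The largest eigenvalue of $(U^\top DU)^{-1}U^\top SU$ has the law of the top eigenvalue of a sample covariance matrix in dimension $p-k$, whose population eigenvalues are $1+\theta(D,v),1,\dots,1$. This law is stochastically increasing in $\theta(D,v)$. The eigenvalue tends to $(1+\sqrt{\gamma'})^2$ when $\theta=0$ \citep{geman}, and to $(1+\theta')(1+\gamma'/\theta')$ when $\theta=\theta'$ \citep{bs}.

It follows that the size of $\phi$ tends to zero uniformly over the range of variances in Theorem~\ref{thm:main}. Adding at most $\delta$ to each entry of $D\succeq I/\Lambda$ divides $\theta(D,v)$ by at most $1+\delta\Lambda$. So the infimum in \eqref{eq:main} tends to one uniformly over the alternatives in the corollary. Theorem~\ref{thm:main} gives distribution-free tests with power at least $1-\delta-o(1)$. Letting $\delta$ decrease to zero sufficiently slowly completes the proof. \qed

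\end{document}
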